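\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Ord}{\mathcal{O}}

\begin{document}

\title{THE ASYMMETRY OF ZHONG'S VARIATIONAL PRINCIPLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The principles of Zhong and Ekeland are logically equivalent, but their
orders differ: for every nonconstant weight, some Zhong order is induced by
no complete metric. We compute the least asymmetry needed to induce all Zhong
orders without changing limits; it is at most $2$. These facts follow from a
characterization and a rigidity theorem for general almost metrics. An
application to equilibrium points is included.
\end{abstract}

\maketitle

\section{Introduction}

Fix a nonempty set $M$. As in Turinici \cite{T10}, an \emph{almost metric}
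(or quasi-metric) is a map $e:M\times M\to R_+:=[0,\infty[$ that satisfies the
triangle inequality and vanishes exactly on the diagonal. A sequence $(x_n)$
is \emph{$e$-Cauchy} if $\sup_{m\ge n}e(x_n,x_m)\to0$. For
$\varphi:M\to R\cup\{\infty\}$, consider the conditions
\begin{itemize}
\item[(a01)] $\varphi$ is \emph{inf-proper}: it is bounded below, and
$\Dom(\varphi):=\{\varphi<\infty\}\ne\emptyset$;
\item[(a02)] $(e,\varphi)$ is \emph{descending complete}: if
$(x_n)\subseteq\Dom(\varphi)$ is $e$-Cauchy and $(\varphi(x_n))$ is
nonincreasing, then $e(x_n,z)\to0$ and $\varphi(z)\le\lim_n\varphi(x_n)$ for
some $z$.
\end{itemize}
Write $\Ord(e,\varphi)$ for the set $\Dom(\varphi)$ with the Br\o ndsted order
\cite{Bro}
\begin{itemize}
\item[(a03)] $x\le y$ iff $e(x,y)\le\varphi(x)-\varphi(y)$.
\end{itemize}
In this language, \cite[Theorem 3]{T10} reads as follows.

\begin{theorem}\label{t1}
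Under (a01) and (a02), every element of $\Ord(e,\varphi)$ lies below a maximal
one.
\end{theorem}

When $e$ is a complete metric and $\varphi$ is inf-proper and lower
semicontinuous (lsc), this is Ekeland's variational principle \cite{Ek} (EVP).
An ordered set isomorphic to such an $\Ord(e,\varphi)$ will be called an
\emph{Ekeland order}.

A second instance starts from a complete metric $d$, a $d$-nonexpansive
$\Gamma:M\to R_+$, and a weight $b$ such that
\begin{itemize}
\item[(a04)] $b$ is \emph{normal}: $b:R_+\to\,]0,\infty[$ is nonincreasing,
and $B(t):=\int_0^t b$ is unbounded.
\end{itemize}
The \emph{Zhong metric} of \cite{T10} is the almost metric
\begin{itemize}
\item[(a05)] $e(x,y)=B(\Gamma(x)+d(x,y))-B(\Gamma(x))$.
\end{itemize}
For it, Theorem \ref{t1} refines Zhong's 1997 variational principle \cite{Zh}
(ZVP), and we call $\Ord(e,\varphi)$ a \emph{Zhong order}.

These principles have been compared as logical statements. The equivalence of
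ZVP and EVP is in the 2005 paper by Turinici \cite{T05}; see also Bao and
Khanh \cite{BK}. It was conjectured in \cite{T10} that EVP implies Theorem
\ref{t1}. This is true, since both are equivalent to the axiom of dependent
choices; see Brunner \cite{Bru} and Turinici \cite{T13}. Further quasi-metric
equivalences are due to Cobza\c s \cite{Co}. Such results do not compare the
orders involved, and the following question seems not to have been raised.
\emph{Is every Zhong order an Ekeland order? If not, how asymmetric must a
distance be in order to induce it?}

After some preliminaries in Section 2, we show in Section 3 that, in the
absence of isolated points, all orders of an almost metric come from metrics
exactly when each triangle has the same perimeter in both directions. In
Section 4 we prove that the order of a sufficiently discontinuous function
determines both the distance and the function, up to trivial changes. Section
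5 answers the question on Banach spaces, with $\Gamma$ the norm. Zhong orders
of continuous functions are Ekeland orders. For lsc functions this fails
unless $b$ is constant on $]0,\infty[$. Among distances $q$ that do not change
limits, the best constant in $q(y,x)\le\lambda q(x,y)$ is
\begin{equation}\label{K}
K(b):=\sup_{s\ge0,\ t>0}\ \frac{2\,[B(s+t)-B(s)]}{B(s+2t)-B(s)}\in[1,2].
\end{equation}
It is needed already for the Dirichlet integral on $L^2(0,1)$. Section 6
treats equilibrium points.

\section{Representations and cycles}

\textbf{(A)} For an almost metric $e$, put $e^s(x,y)=\max\{e(x,y),e(y,x)\}$.
In Sections 2--4 we assume
\begin{itemize}
\item[(b01)] the metric $e^s$ is complete,
\end{itemize}
and give $M$ the topology of $e^s$; thus $e$ is continuous. Call $\varphi$
\emph{admissible} if it is inf-proper and lsc, and \emph{inf-compact} if in
addition its sublevel sets are compact. An inf-compact function satisfies
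(a02): if an $e$-Cauchy sequence $(x_n)$ has a subsequence converging to $z$,
then $e(x_n,z)\to0$.

Let $(X,\le)$ be an ordered set, and $1\le\lambda<\infty$. A
\emph{$\lambda$-representation} of it consists of an almost metric $q$ on $X$
and a function $\psi:X\to R$ with
\begin{itemize}
\item[(b02)] $x\le y$ iff $q(x,y)\le\psi(x)-\psi(y)$;
\item[(b03)] $(q,\psi)$ is descending complete;
\item[(b04)] $q(y,x)\le\lambda q(x,y)$ for all $x,y\in X$.
\end{itemize}
We call $(X,\le)$ \emph{metrical} if it has a $1$-representation. Every
Ekeland order is metrical. No lower bound on $\psi$ is required, which
strengthens our negative results; in the positive results on Zhong orders,
$\psi$ will be bounded below.

When $X\subseteq M$, the representation is \emph{consistent} if
\begin{itemize}
\item[(b05)] $x_n,p,z\in X$, $e^s(x_n,p)\to0$ and $q^s(x_n,z)\to0$ imply $z=p$.
\end{itemize}
This holds whenever the topology of $q^s$ is finer or coarser than that of $X$.

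\begin{lemma}\label{l1}
Let $(q,\psi)$ be a $\lambda$-representation, and $(x_n)$ an ascending
sequence that has an upper bound. Then $\tau:=\lim_n\psi(x_n)$ is finite, and
$(x_n)$ has a $q^s$-limit $z$. Its upper bounds are exactly the points $y$
with $q(z,y)+\psi(y)\le\tau$, and $z$ is one of them.
\end{lemma}

\begin{proof}
The sequence $(\psi(x_n))$ is nonincreasing and bounded below, and
$q(x_n,x_m)\le\psi(x_n)-\psi(x_m)$ for $n\le m$. By (b03) and (b04), there is
a $q^s$-limit $z$ with $\psi(z)\le\tau$. Letting $m\to\infty$ gives
$q(x_n,z)\le\psi(x_n)-\tau$. By the triangle inequality,
$q(z,y)+\psi(y)\le\tau$ then implies $x_n\le y$ for all $n$. The converse
follows by letting $n\to\infty$.
\end{proof}

\textbf{(B)} A \emph{cycle} is a tuple $C=(x_0,\dots,x_m)$ with $m\ge2$,
$x_m=x_0$ and $x_{j-1}\ne x_j$ for all $j$; it is a \emph{triangle} if $m=3$.
Let $C^*$ be the reversed cycle, and put
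\[
e(C)=\sum_{j=1}^m e(x_{j-1},x_j),\qquad
\kappa(e)=\sup_C\frac{e(C^*)}{e(C)}\in[1,\infty]
\]
(with $\kappa(e)=1$ on a singleton). The \emph{shift} of $e$ by $g:M\to R$ is
$e_g(x,y)=e(x,y)+g(x)-g(y)$. Clearly $e_g(C)=e(C)$, and the pairs
$(e,\varphi)$ and $(e_g,\varphi+g)$ give the same relation (a03).

\begin{proposition}\label{p1}
Let $1\le\lambda<\infty$.

\textbf{i)} $\kappa(e)\le\lambda$ iff some shift $e_g$ satisfies (b04) on $M$.

\textbf{ii)} For such $g$ we have $e^s/(1+\lambda)\le e_g\le2e^s$, the
function $g$ is continuous, and $(e_g,\varphi+g)$ is a consistent
$\lambda$-representation of $\Ord(e,\varphi)$ for each admissible $\varphi$.

\textbf{iii)} $\kappa(e)=1$ iff $e(C^*)=e(C)$ for all triangles $C$.
\end{proposition}

\begin{proof}
i) For sufficiency, sum (b04) along a cycle. For necessity, note that
$w(x,y):=\lambda e(x,y)-e(y,x)$ has nonnegative sums along cycles. Fix
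$a\in M$, and let $H(x)$ be the infimum of the sums of $w$ along finite paths
from $a$ to $x$. Then $H(x)\ge-w(x,a)$ and $H(y)\le H(x)+w(x,y)$. For
$g=H/(1+\lambda)$,
\begin{equation}\label{shift}
\lambda e_g(x,y)-e_g(y,x)=\lambda e(x,y)-e(y,x)+H(x)-H(y),
\end{equation}
which is nonnegative.

ii) The bounds follow from (b04) and $e_g(x,y)+e_g(y,x)=e(x,y)+e(y,x)$. Hence
$e_g$ is an almost metric and $g$ is continuous. Each $e_g$-Cauchy sequence
converges in $M$, and $\varphi+g$ is lsc. This gives (b03), and (b05) is
clear.

iii) If the identity holds for triangles, then $g(x)=[e(a,x)-e(x,a)]/2$ makes
$e_g$ symmetric. The converse is immediate.
\end{proof}

This proposition is standard material. The construction of $H$ is that of
Rockafellar \cite{Ro}. Part iii) is the known description of weightable
quasi-metrics, which correspond to the partial metrics of Matthews \cite{Ma},
when weights of either sign are allowed; see Gaba \cite[Theorem 3.2]{Ga} and
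the references there.

\section{Nonmetrical orders}

We begin with a purely order-theoretic obstruction. Indices $i,j$ are read
modulo $3$.

\begin{lemma}\label{l2}
Let $p_1,p_2,p_3$ be distinct points of an ordered set. Suppose that, for each
$i$, some ascending sequence has exactly $p_i$ and $p_{i+1}$ as upper bounds.
Then the ordered set is not metrical.
\end{lemma}

\begin{proof}
Let $(q,\psi)$ be a $1$-representation. The function
$\omega(x,y)=q(x,y)+\psi(x)+\psi(y)$ is symmetric. Choose $i$ with
$\omega(p_i,p_{i+1})$ largest, and apply Lemma \ref{l1} to the corresponding
sequence. Its limit $z$ is one of $p_i,p_{i+1}$; let $z'$ be the other. Since
$z'$ is an upper bound and $p_{i+2}$ is not,
\[
\omega(z,z')\le\tau+\psi(z)<\omega(z,p_{i+2}).
\]
This contradicts the choice of $i$.
\end{proof}

Any difference between the two perimeters of a triangle, however small,
produces this configuration.

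\begin{proposition}\label{p2}
Let $C=(p_1,p_2,p_3,p_1)$ be a triangle of nonisolated points with
$e(C)<e(C^*)$. Then $\Ord(e,\varphi)$ is nonmetrical for some inf-compact
$\varphi$, and also for some bounded lsc $\varphi:M\to R$.
\end{proposition}

\begin{proof}
Put $\delta=[e(C^*)-e(C)]/3$. The three numbers
$\delta+e(p_i,p_{i+1})-e(p_i,p_{i-1})$ have sum zero, so they can be written
as $c_{i-1}-c_{i+1}$ with $c_1,c_2,c_3\in R$. We may thus define $t_i$ by
\begin{equation}\label{ti}
e(p_i,p_{i+1})+c_{i+1}=t_i,\qquad e(p_i,p_{i-1})+c_{i-1}=t_i+\delta.
\end{equation}
By the triangle inequality,
\[
t_{i-1}+\delta=e(p_{i-1},p_{i+1})+c_{i+1}
\le e(p_{i-1},p_i)+t_i=t_{i-1}-c_i+t_i.
\]
Hence $c_i<t_i$.

Choose pairwise distinct points $x^i_n$ ($n\ge1$), different from the
vertices, with $e^s(x^i_n,p_i)\le2^{-n-2}$. Let $L$ be either $\infty$ or
$1+\max_it_i$, and define
\[
\varphi(p_i)=c_i,\qquad \varphi(x^i_n)=t_i+2^{-n},\qquad
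\varphi=L\ \text{elsewhere}.
\]
A sublevel set below the level $L$ contains $p_i$ as soon as it contains some
$x_n^i$, so it is compact. Therefore $\varphi$ is inf-compact for the first
choice of $L$, and bounded and lsc for the second.

Each $(x^i_n)_n$ is ascending, since $e(x^i_n,x^i_{n+1})\le2^{-n-1}$. A point
$y$ is an upper bound of it iff
\begin{equation}\label{ub}
e(p_i,y)+\varphi(y)\le t_i.
\end{equation}
Indeed, necessity follows by passing to the limit, and sufficiency from
$e(x^i_n,p_i)\le2^{-n}$. By \eqref{ti} and $c_i<t_i$, relation \eqref{ub}
holds for $p_i$ and $p_{i+1}$, and fails for $p_{i-1}$. It fails when
$\varphi(y)=L$. It also fails for $y=x^j_n$, because
\[
e(p_i,y)+\varphi(y)\ge e(p_i,p_j)-e(y,p_j)+t_j+2^{-n}>e(p_i,p_j)+t_j\ge t_i;
\]
for $j\ne i$, the last step uses $t_j>c_j$ and \eqref{ti}. Now Lemma \ref{l2}
applies.
\end{proof}

\begin{theorem}\label{t2}
If $M$ has no isolated points, the following are equivalent:

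\textbf{i)} $e(x,y)+e(y,z)+e(z,x)=e(x,z)+e(z,y)+e(y,x)$ for all $x,y,z\in M$;

\textbf{ii)} $\Ord(e,\varphi)$ is metrical for each admissible $\varphi$;

\textbf{iii)} $\Ord(e,\varphi)$ is metrical for each inf-compact $\varphi$;

\textbf{iv)} $\Ord(e,\varphi)$ is metrical for each bounded lsc
$\varphi:M\to R$.
\end{theorem}

\begin{proof}
Proposition \ref{p1} shows that i) implies ii), which includes iii) and iv).
If i) fails, so do iii) and iv), by Proposition \ref{p2}.
\end{proof}

Thus, on such spaces, Theorem \ref{t1} covers orders outside the scope of EVP
as soon as $e$ is not a shifted metric. No relation between the competing
metric and the topology of $M$ has been assumed here.

\section{Rigidity statements}

\textbf{(A)} Let $\varphi$ be admissible, and $X=\Dom(\varphi)$. Call $p\in X$
\emph{full} if
\begin{itemize}
\item[(d01)] $(p,r)$ is in the closure of the graph of $\varphi$ for every
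real $r\ge\varphi(p)$.
\end{itemize}
Denote the set of full points by $P$. Scaling and shifting do not affect the
order. On $P$, no other change is possible.

\begin{theorem}\label{t3}
Let $(q,\psi)$ be a consistent $\lambda$-representation of $\Ord(e,\varphi)$.

\textbf{i)} There are $c>0$ and $g:P\to R$ with
$q(x,y)=c\,e(x,y)+g(x)-g(y)$ for $x,y\in P$. In particular,
$e(C^*)\le\lambda e(C)$ for each cycle $C$ in $P$.

\textbf{ii)} If $P=X$, there is also a constant $k$ with $\psi=c\varphi+g+k$
on $X$, except possibly at the greatest element of the order, if there is one.
\end{theorem}

\begin{proof}
We may assume that $P$ has at least two points.

\emph{Step 1.} For $p\in P$ and $r\ge\varphi(p)$, choose $x_n=x_n(p,r)\in X$
with
\[
e^s(x_n,p)\le2^{-n-3},\qquad|\varphi(x_n)-r-2^{-n}|\le2^{-n-3}.
\]
Then $x_n\le p$. Also $x_n\le x_{n+1}$, because
$e(x_n,x_{n+1})\le3\cdot2^{-n-4}$ and
$\varphi(x_n)-\varphi(x_{n+1})\ge5\cdot2^{-n-4}$. By Lemma \ref{l1} and (b05),
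$q^s(x_n,p)\to0$ and $h_p(r):=\lim_n\psi(x_n)$ is finite.

Take also $p'\in P$ and $s\ge\varphi(p')$. For large $n$, the relation
$x_n(p,r)\le x_n(p',s)$ holds if $r-s>e(p,p')$, and fails if $r-s<e(p,p')$.
Writing this by means of (b02) and passing to the limit, we get
\begin{equation}\label{cmp}
\begin{aligned}
r-s>e(p,p')&\ \Longrightarrow\ h_p(r)-h_{p'}(s)\ge q(p,p'),\\
r-s<e(p,p')&\ \Longrightarrow\ h_p(r)-h_{p'}(s)\le q(p,p').
\end{aligned}
\end{equation}
The case $p'=p$ shows that $h_p$ is nondecreasing.

\emph{Step 2.} Let $C=(p_0,\dots,p_m)$ be a cycle in $P$ with $p_0=p_m=p$, and
let $r\ge\max_j\varphi(p_j)$. Given $\alpha>0$, define $r_m=r$ and
$r_{j-1}=r_j+\alpha\,e(p_{j-1},p_j)/e(C)$, so that $r_0=r+\alpha$. Apply
\eqref{cmp} to $(p_{j-1},r_{j-1})$ and $(p_j,r_j)$, and sum over $j$. This
gives
\begin{equation}\label{lap}
\begin{aligned}
\alpha>e(C)&\ \Longrightarrow\ h_p(r+\alpha)-h_p(r)\ge q(C),\\
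\alpha<e(C)&\ \Longrightarrow\ h_p(r+\alpha)-h_p(r)\le q(C).
\end{aligned}
\end{equation}
Iterating, using monotonicity, and letting $\alpha$ tend to $e(C)$ from either
side, we obtain
\[
\lim_{r\to\infty}h_p(r)/r=q(C)/e(C).
\]
So cycles with a common vertex have the same ratio $q(C)/e(C)$. Any two
distinct points lie on a cycle; hence this ratio is a constant $c>0$. The
function $u=q-ce$ has zero sum along all cycles in $P$. Fixing $a\in P$, we
deduce $u(x,y)=u(x,a)-u(y,a)$. This proves the formula in i), with
$g=u(\cdot,a)$. The inequality follows from $q(C^*)\le\lambda q(C)$.

\emph{Step 3.} Assume $P=X$, and let $r'>r>\varphi(p)$. By (d01), there are
points $p'$ arbitrarily near $p$ with $\varphi(p)<\varphi(p')<r$. So the cycle
$C=(p,p',p)$ has arbitrarily small length $\ell=e(C)$. Take the integer
$N\ge1$ with $N\ell<r'-r\le(N+1)\ell$. Divide $[r,r']$ first into $N$ and then
into $N+2$ equal parts. By \eqref{lap},
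\[
Nc\ell\le h_p(r')-h_p(r)\le(N+2)c\ell.
\]
Letting $\ell\to0$, we find a constant $k_p$ with $h_p(r)=cr+g(p)+k_p$ for
$r>\varphi(p)$. In \eqref{cmp}, fix a large $s$ and let $r-s$ tend to
$e(p,p')$ from either side. This gives $k_p=k_{p'}=:k$.

Finally, suppose that $y$ is not the greatest element, and choose
$p\not\le y$. Then $r^*:=e(p,y)+\varphi(y)>\varphi(p)$. For large $n$, the
relation $x_n(p,r)\le y$ holds if $r>r^*$, and fails if $\varphi(p)<r<r^*$. By
(b02), $q(p,y)+\psi(y)=cr^*+g(p)+k$. In view of i), this is
$\psi(y)=c\varphi(y)+g(y)+k$.
\end{proof}

If $e$ and $q$ are both metrics, $g$ must be constant. So the statement has
content for EVP too: when $P=X$, the order determines the metric up to a
factor, among consistent representations.

The closest results we know concern causal orders of spacetimes. Zeeman
\cite{Ze} recovered the geometry of Minkowski space from its order. Javaloyes,
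Lichtenfelz and Piccione \cite{JLP} related shifts of quasi-metrics to
conformal maps of stationary spacetimes. Step 2 borrows from that subject the
idea of timing repeated round trips. Here there is no smooth structure, and the
order is known only on the graph of $\varphi$.

\smallskip
\textbf{(B)} We can now determine the best constant in (b04).

\begin{theorem}\label{t4}
If $M$ has no isolated points, there is an inf-compact $\varphi_0$ such that,
for each $\lambda\in[1,\infty[$, the following are equivalent:

\textbf{i)} $\kappa(e)\le\lambda$;

\textbf{ii)} $\Ord(e,\varphi)$ has a consistent $\lambda$-representation for
each admissible $\varphi$;

\textbf{iii)} $\Ord(e,\varphi_0)$ has a consistent $\lambda$-representation.
\end{theorem}

\begin{proof}
Choose cycles $C_n$ with $e(C_n^*)/e(C_n)\to\kappa(e)$, and list their
vertices without repetition as $p_1,p_2,\dots$. By Baire's theorem, nonempty
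open subsets of $M$ are uncountable. So there are pairwise distinct points
$y_{k,n}$, outside this list, with $y_{k,n}\to p_k$ as $n\to\infty$. Let
$(r_n)$ be dense in $R_+$, and put
\[
\varphi_0(p_k)=k,\qquad\varphi_0(y_{k,n})=k+r_n,\qquad
\varphi_0=\infty\ \text{elsewhere}.
\]
A sublevel set involves finitely many indices $k$, and contains $p_k$ as soon
as it contains some $y_{k,n}$. Hence it is compact. Every $p_k$ is full, so
iii) implies i) by Theorem \ref{t3}. Proposition \ref{p1} shows that i)
implies ii), which includes iii).
\end{proof}

For $\lambda=1$, Theorem \ref{t2} allows us to delete ``consistent'' from ii).
We do not know whether this can be done for $\lambda>1$.

\section{Zhong orders}

\textbf{(A)} Let $d$ be a complete metric, and $e$ the Zhong metric (a05). By
\cite[Propositions 2--4 and Lemma 2]{T10}, $B$ is concave, $e$ is an almost
metric, every $e$-Cauchy sequence is $d$-Cauchy, and
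\begin{equation}\label{est}
b(\Gamma(x)+d(x,y))\,d(x,y)\le e(x,y)\le b(\Gamma(x))\,d(x,y).
\end{equation}
Hence (b01) holds, and $e^s$ has the topology of $d$. Our sharpness statements
concern the classical case
\begin{itemize}
\item[(e01)] $M\ne\{0\}$ is a Banach space, $d(x,y)=\|x-y\|$ and
$\Gamma(x)=\|x\|$.
\end{itemize}

\begin{proposition}\label{p3}
Let $K=K(b)$ be as in \eqref{K}, and $g=\frac{K-1}{K+1}\,B\circ\Gamma$. Then
$e_g$ satisfies (b04) with $\lambda=K$. Under (e01), $\kappa(e)=K$.
\end{proposition}

\begin{proof}
Since $B$ is concave and increasing, $1\le K\le2$. Put $G=B\circ\Gamma$. By
\eqref{shift}, we have to show
\begin{equation}\label{goal}
Ke(x,y)-e(y,x)\ge(K-1)(G(y)-G(x)).
\end{equation}
If $\Gamma(y)\ge\Gamma(x)$, then $e(y,x)\le e(x,y)$ by concavity, and
$G(y)-G(x)\le e(x,y)$ by nonexpansiveness. So \eqref{goal} holds. Otherwise,
put $s=\Gamma(y)$, $h=\Gamma(x)-s$, $r=d(x,y)$ and $\beta(t)=B(s+t)-B(s)$. Then
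\eqref{goal} reads $\beta(r)+\beta(h)\le K\beta(r+h)$. This follows from
\[
\beta(r)+\beta(h)\le2\beta\bigl((r+h)/2\bigr)\le K\beta(r+h).
\]

Now assume (e01). Fix a unit vector $u$, and $s\ge0$, $t>0$. Let $C_n$ pass
through the points $(s+jt/n)u$, $j=0,\dots,n$, and return to $su$ in one step.
The sums telescope:
\begin{align*}
e(C_n)&=B(s+2t)-B(s),\\
e(C_n^*)&=B(s+t)-B(s)+B(s+t+t/n)-B(s+t/n).
\end{align*}
Letting $n\to\infty$ gives $\kappa(e)\ge K$. The reverse inequality follows
from Proposition \ref{p1}.
\end{proof}

Note that $K(b)=1$ iff $B$ is linear, that is, iff $b$ is constant on
$]0,\infty[$. For $b(t)=(1+t)^{-\alpha}$ with $0\le\alpha\le1$, we have
$K(b)=2^\alpha$. Indeed, $b(s+2\tau)\ge2^{-\alpha}b(s+\tau)$ gives
$B(s+2t)-B(s)\ge2^{1-\alpha}[B(s+t)-B(s)]$, and the quotient of the two sides
tends to $1$ as $t\to\infty$. Thus Cerami's weight $1/(1+t)$ \cite{Ce} has the
largest possible constant, $2$.

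\smallskip
\textbf{(B)} For continuous functions, the asymmetry can be removed by means
of a metric that depends on the function.

\begin{lemma}\label{l3}
Let $(M,\sigma)$ be a complete metric space, and $q\ge\sigma$ a continuous
almost metric on it. Let $\psi$ be inf-proper and lsc, with continuous
restriction to $X=\Dom(\psi)$. For $z,x\in X$, put
$w_z(x)=q(z,x)+\psi(x)-\psi(z)$. Assume that
\begin{itemize}
\item[(e02)] for each $z\in X$ there is $L_z\ge1$ such that
$\min\{1,q(y,x)\}\le L_z\,q(x,y)$ whenever $x,y\in X$ and $w_z(y)<1$.
\end{itemize}
Then $\Ord(q,\psi)=\Ord(\rho,\psi)$ for some complete metric $\rho$ on $X$
that generates its topology. In particular, this is an Ekeland order.
\end{lemma}

\begin{proof}
Let $\chi(t)=\min\{1,\max\{t,0\}\}$ and $f_z=\psi-\chi(w_z)/L_z$. Define
\[
\rho(x,y)=\max\Bigl\{\sigma(x,y),\ |\psi(x)-\psi(y)|,\
\sup_{z\in X}|f_z(x)-f_z(y)|\Bigr\}.
\]
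Since $\sigma(x,y)\le\rho(x,y)\le q^s(x,y)+2|\psi(x)-\psi(y)|$, this is a
metric generating the topology of $X$. A $\rho$-Cauchy sequence converges in
$M$, and $\psi$ is bounded along it. By lower semicontinuity its limit lies in
$X$. So $\rho$ is complete.

Let $x\le y$ in $\Ord(q,\psi)$, and put $m=\psi(x)-\psi(y)\ge q(x,y)$. The
triangle inequality gives $0\le w_z(x)-w_z(y)\le q(y,x)+m$. Hence
$\chi(w_z(x))-\chi(w_z(y))$ is nonnegative. It vanishes if $w_z(y)\ge1$.
Otherwise, by (e02), it is at most
\[
\min\{1,q(y,x)\}+m\le L_zm+m\le2L_zm.
\]
Therefore $|f_z(x)-f_z(y)|\le m$ for every $z$, and $\rho(x,y)=m$.

If $x\not\le y$, then $w_x(y)>0=w_x(x)$. Hence
$\rho(x,y)\ge f_x(x)-f_x(y)>\psi(x)-\psi(y)$.
\end{proof}

This has an analogue for spacetimes, where the null distance of Sormani and
Vega \cite{SV} encodes the causal order under suitable hypotheses; see
Sakovich and Sormani \cite{SS}.

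\smallskip
\textbf{(C)} We now answer the question of Section 1.

\begin{theorem}\label{t5}
Let $e$ be a Zhong metric over a complete metric space, and $\varphi$ an
admissible function.

\textbf{i)} $\Ord(e,\varphi)$ has a consistent $K(b)$-representation with
$\psi$ bounded below.

\textbf{ii)} If the restriction of $\varphi$ to $\Dom(\varphi)$ is continuous,
$\Ord(e,\varphi)$ is an Ekeland order.

\noindent Under (e01), the following hold as well.

\textbf{iii)} Let $\varphi$ be convex, with $\Dom(\varphi)$ dense and
different from $M$. Then $\Ord(e,\varphi)$ has no consistent
$\lambda$-representation with $\lambda<K(b)$. Moreover, the order determines
the weight: if $\Ord(e,\varphi)=\Ord(e_1,\varphi_1)$, where $e_1$ comes from a
normal $b_1$ and $\varphi_1$ is admissible, then $B_1=cB$ for some $c>0$.

\textbf{iv)} If $b$ is not constant on $]0,\infty[$, the Zhong order of some
bounded lsc function is nonmetrical; hence it is not an Ekeland order.
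\end{theorem}

\begin{proof}
Take $K$ and $g\ge0$ from Proposition \ref{p3}. Part i) follows from
Proposition \ref{p1}. For ii), apply Lemma \ref{l3} with $q=e_g$,
$\psi=\varphi+g$, $\sigma=e^s/(1+K)$ and $L_z=K$. Part iv) follows from
$\kappa(e)=K>1$, Proposition \ref{p1} iii), and Theorem \ref{t2}.

For iii), we first show that each $p\in X=\Dom(\varphi)$ is full. Let
$r>\varphi(p)$, and let $V$ be an open ball centered at $p$. Suppose
$\varphi\le r$ on $V\cap X$. Density and lower semicontinuity then give
$V\subseteq X$. But a dense convex set with an interior point is the whole
space, a contradiction. So $\varphi(y)>r$ for some $y\in V\cap X$. On the
segment $[p,y]$, the function $\varphi$ is finite, convex and lsc, hence
continuous. It therefore takes the value $r$ in $V$, and (d01) follows.

Suppose that a consistent $\lambda$-representation exists. By Theorem
\ref{t3}, $e(C^*)\le\lambda e(C)$ for cycles in $X$, and by density for all
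cycles. Thus $\lambda\ge\kappa(e)=K$. Finally, apply Theorem \ref{t3} to the
shifted pair that i) provides for $(e_1,\varphi_1)$. We get $e_1(C)=c\,e(C)$,
again for all cycles. For $C=(0,x,0)$, this reads $B_1(2\|x\|)=cB(2\|x\|)$.
\end{proof}

A finite convex lsc function on a Banach space is continuous. So every densely
defined convex admissible function falls under exactly one of ii) and iii).
The Dirichlet integral on $L^2(0,1)$, extended by $\infty$ outside
$H^1_0(0,1)$, falls under iii).

\smallskip
\textbf{(D)} In part ii), the function was changed along with the metric.
Cerami's weight is the exact threshold for avoiding this.

\begin{theorem}\label{t6}
Under (e01), the following are equivalent:

\textbf{i)} $\gamma:=\inf_{t\ge0}(1+t)b(t)>0$;

\textbf{ii)} for each admissible $\varphi$ with continuous restriction to its
domain, $\Ord(e,\varphi)=\Ord(\rho,\varphi)$ for some complete metric $\rho$
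generating the topology of $\Dom(\varphi)$;

\textbf{iii)} for each continuous $\varphi:M\to R_+$, there is a metric $\rho$
on $M$ with $\rho(x,y)\le\varphi(x)-\varphi(y)$ whenever $x\le y$ in
$\Ord(e,\varphi)$.
\end{theorem}

\begin{proof}
Assume i). We apply Lemma \ref{l3} to $q=e$, $\psi=\varphi$, and the familiar
Steinhaus-type metric
\[
\sigma(x,y)=\frac{\gamma\,d(x,y)}{2+\|x\|+\|y\|+d(x,y)}.
\]
To check its triangle inequality, put $d_1=d(x,y)$ and $d_2=d(y,z)$. Then
$\sigma(x,z)\le\gamma(d_1+d_2)/(2+\|x\|+\|z\|+d_1+d_2)$, and this denominator
dominates those of $\sigma(x,y)$ and $\sigma(y,z)$. By \eqref{est},
$\sigma\le e$. Since $\|x\|\le\|y\|+d(x,y)$, we also have
\begin{equation}\label{near}
\sigma(x,y)\le\gamma/4\ \Longrightarrow\ d(x,y)\le1+\|y\|
\ \Longrightarrow\ \sigma(x,y)\ge\frac{\gamma\,d(x,y)}{4(1+\|y\|)}.
\end{equation}
So $\sigma$ generates the norm topology. Every $\sigma$-Cauchy sequence is
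bounded, and then $d$-Cauchy; hence $\sigma$ is complete.

It remains to verify (e02). If $w_z(y)<1$, then
\[
B(\|y\|)\le B(\|z\|)+e(z,y)\le B(\|z\|)+1+\varphi(z)-\inf\varphi.
\]
By (a04), $\|y\|\le N$ for some $N=N(z)$. If $e(x,y)\ge\gamma/4$, the
inequality in (e02) holds with constant $4/\gamma$. Otherwise \eqref{near}
gives $\|x\|+d(x,y)\le3N+2$, and by \eqref{est} it holds with constant
$b(0)/b(3N+2)$. This proves ii), which clearly implies iii).

Now suppose $\gamma=0$. There are $t_n\ge2$ with $t_nb(t_n)\to0$. Fix a unit
vector $u$, and put
\[
\varphi(x)=\min\{1,\|x\|,\|x-u\|\}\cdot\max\{e(x,0),e(x,u)\}.
\]
This function is continuous, and vanishes at $0$ and $u$. The points
$z_n=t_nu$ lie below both $0$ and $u$ in $\Ord(e,\varphi)$, and
$\varphi(z_n)\le t_nb(t_n)$ by \eqref{est}. A metric as in iii) would satisfy
$\rho(0,u)\le2\varphi(z_n)\to0$, which is impossible.
\end{proof}

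No such threshold appears in the change of metric technique of critical point
theory (see Corvellec \cite{Cor}). That technique deals with slopes, which are
local, whereas the order also compares distant points.

\section{Application (equilibrium points)}

Consider a complete metric $d$ on $M$ and a bifunction $f:M\times M\to R$ with
\begin{itemize}
\item[(f01)] $f(x,x)=0$ and $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z$;
\item[(f02)] each $f(x,\cdot)$ is lsc and bounded below.
\end{itemize}
The relation $d(x,y)+f(x,y)\le0$ is an order on $M$, denoted $\Ord(f)$. Its
maximal elements are the strict equilibrium points of $f+d$, that is, the
points $v$ with $f(v,x)+d(v,x)>0$ for all $x\ne v$. Their existence is due to
Oettli and Th\'era \cite{OT}; see also Bianchi, Kassay and Pini \cite{BKP}.
Bao and Khanh \cite{BK} deduced it from EVP, and for this reason it is
regarded in \cite[Section 5]{T10} as only a formal extension. For the orders
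themselves, the answer depends on the regularity of $f$.

\begin{theorem}\label{t7}
\textbf{i)} If (f01) and (f02) hold and $f\le Ld$ for some $L\ge0$, then
$\Ord(f)$ is an Ekeland order.

\textbf{ii)} If $M$ has no isolated points, there is a bounded $f$ satisfying
(f01) and (f02) for which $\Ord(f)$ is nonmetrical.
\end{theorem}

\begin{proof}
i) Fix $a\in M$. Put $\psi=f(a,\cdot)$ and
$q(x,y)=d(x,y)+f(x,y)+\psi(x)-\psi(y)$. By (f01), $\psi$ is $L$-Lipschitz, and
$q$ is an almost metric with $d\le q\le(1+2L)d$. Since $\Ord(f)=\Ord(q,\psi)$,
Lemma \ref{l3} applies with $\sigma=d$ and $L_z=1+2L$.

ii) Take distinct $p_1,p_2,p_3$, and a continuous map $(u,v):M\to[0,1]^2$
sending them to $(0,0)$, $(1,0)$, $(1,1)$. As in \cite[Example 4.3]{Ga}, the
function
\[
f_0(x,y)=\max\{0,\ u(y)-u(x),\ v(y)-v(x)\}
\]
satisfies (f01), and has sums $2$ and $1$ along the two orientations of this
triangle. The almost metric $e=d+f_0$ satisfies (b01), and $e^s$ has the
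topology of $d$. Theorem \ref{t2} gives a bounded lsc $\varphi$ with
$\Ord(e,\varphi)$ nonmetrical. Now $f(x,y)=f_0(x,y)+\varphi(y)-\varphi(x)$ is
bounded, satisfies (f01) and (f02), and has $\Ord(f)=\Ord(e,\varphi)$.
\end{proof}

\end{document}
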